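# Repaired random approximations recover every elementary solution set of a tame programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the functions in a multiobjective program are replaced by estimates, the efficient solutions need not converge. This is usually prevented by regularity conditions on the unknown problem. We show that such conditions can be dispensed with for tame problems, for example those with globally subanalytic data, provided that a bound for the estimation error is known and tends to zero. The estimated problem can then be replaced by a single nearby problem which works for all solution concepts expressible through the data, polynomial inequalities and real quantifiers. For each such concept, its solution set is eventually carried onto the true one by a homeomorphism that tends to the identity. For globally subanalytic data the rate is a power of the error bound, with an exponent depending on the problem and the concept. The replacement is measurable; no efficient algorithm for it is claimed. Among strongly log-convex Denjoy–Carleman smoothness classes, the conclusion holds exactly for the quasianalytic ones. The Markowitz model with a shortfall constraint serves as an illustration.

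**Keywords:** multiobjective programming, estimated quantities, stability, o-minimal structures, probabilistic constraints

## 1. Introduction

A decision maker who does not know the objectives or constraints exactly has to work with a surrogate problem built from estimates. The object of interest is still the true solution set: where it lies, whether it is a point or a continuum, and whether it falls into several pieces. How much of this can be read off a surrogate?

For multiobjective programs, Vogel (1999) gave conditions under which the surrogate solution sets converge. They include a Slater-type condition, the coincidence of efficient and weakly efficient points, and the uniqueness of the decision behind each efficient point. Later work uses hypotheses of a similar kind, such as strict convexity in Bonnel and Collonge (2014). These conditions concern the unknown problem, and convergence can fail in very simple cases (Example 3.1).

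Another line of research modifies the surrogate. Molodtsov (1978) and Nefedov (1984, 1986) studied regularization and approximation of Pareto sets. Tian and Royset (2025) recover global minimizers of single objective stochastic programs by relaxation, without metric regularity. O-minimality has recently been used to obtain rates for sample average approximations (Nguyen et al., 2026) and laws of large numbers for subdifferentials (Tian and Royset, 2026). These works deal with particular solution concepts.

Here we treat all *elementary* solution concepts at once, that is, all concepts which can be written in first-order logic over the reals. We assume that the true problem is tame and that an error bound is known. The main result, Theorem 5.1, constructs one *repaired* surrogate for all these concepts. Each of its solution sets is eventually a slightly deformed copy of the true one. Thus its dimension, its number of components and its whole topological type are eventually correct, even if the set is not closed. No convexity, uniqueness or constraint qualification is assumed, and the estimates themselves need not be tame.

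The underlying deterministic result is Theorem 4.1. It covers the space of all tame problems by countably many closed sets, on each of which a given solution set moves by small homeomorphisms. For families that depend definably on finitely many parameters, decompositions of this kind go back to Hardt (1980). An expectation under an unknown distribution, however, generally ranges over an infinite-dimensional family. Our theorem requires no parametrization and no bound on complexity, and the distance between problems involves no derivatives.

Several tools are borrowed. Chains of widely separated tolerances were used by Gabrielov and Vorobjov (2009) to approximate a given definable set. The alternating closures in Lemma 4.2 are Hausdorff's difference construction (see Kechris, 1995). Selection among countably many closed hypotheses follows Cover (1973) and Dembo and Peres (1994). For a set which is itself observed with small Hausdorff error, recovery of homology is known (Cohen-Steiner et al., 2007). The main new step is to pass quantitative stability through an arbitrary sequence of quantifiers.

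Sections 2 and 3 introduce the model and the portfolio example. Section 4 contains the deterministic theory, and Section 5 its consequences for random approximations. Section 6 examines the assumptions, and Section 7 concludes.

## 2. Mathematical model

### 2.1. Problems and their distance

We start from the multiobjective program

$$(P_o)\qquad \min\{\mathbf f_o(x): x\in\Gamma_o\},\qquad \Gamma_o=\{x\in X:\mathbf g_o(x)\le 0\}.$$

Here $X\subset R^p$ is closed, and $\mathbf f_o,\mathbf g_o$ have finitely many lower semicontinuous components on $X$. We identify the program with the tuple of their epigraphs. More generally, a *problem* is any tuple $D=(D^1,\dots,D^s)$ of closed sets $D^i\subset R^{m_i}$, where $s$ and the $m_i$ are fixed.

Let $|\cdot|$ be the maximum norm and $Q=[-1,1]$. For subsets of $Q^m$ put

$$d(x,A)=\min\{1,\inf_{a\in A}|x-a|\},\qquad d_H(A,B)=\max\{\sup_{x\in A}d(x,B),\ \sup_{x\in B}d(x,A)\}.$$

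Thus $d(x,\emptyset)=1$. Suprema and maxima over empty sets are zero.

The map $\kappa(t)=t/(1+|t|)$, applied coordinatewise, sends $R^m$ onto the interior of $Q^m$. The problems form a separable metric space under

$$\operatorname{dist}(D,D')=\max_i d_H(\kappa D^i,\kappa D'^i).$$

Since $\kappa$ is 1-Lipschitz, the distance between two programs on $X$ is at most the uniform distance between their functions.

For a homeomorphism $h$ of $R^m$ let

$$\Delta(h)=\sup_x|\kappa h(x)-\kappa x|.$$

This controls the ordinary displacement on bounded sets: if $|x|\le c$ and $\Delta(h)\le1/(2+2c)$, then $|h(x)-x|\le4(1+c)^2\Delta(h)$.

### 2.2. Solution concepts

DEFINITION 2.1 *An (elementary) solution concept in $R^m$ is a formula $\Phi$ with $m$ free real variables. It is built from statements $z\in D^i$ and polynomial inequalities with rational coefficients by finitely many logical connectives and quantifiers over $R$. The set it defines for the problem $D$ is denoted by $\Phi(D)$.*

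A function value is the least number in a fibre of the epigraph, so the functions may appear in formulas. For instance, the set $S$ of efficient solutions is given by

$$x\in\Gamma\ \wedge\ \forall y\,\big[(y\in\Gamma\wedge\mathbf f(y)\le\mathbf f(x))\Rightarrow\mathbf f(y)=\mathbf f(x)\big].$$

Other examples are the weak solution set $S^W$ and the sets $E=\mathbf f(S)$ and $W=\mathbf f(S^W)$. Limits and derivatives can be expressed by quantifiers. Hence locally and properly efficient solutions, Karush–Kuhn–Tucker points and Clarke stationary points are included, as are Nash equilibria and optimistic or pessimistic bilevel solutions.

A formula without free variables is an *elementary property*. Examples are convexity, Slater's condition and the equality $E=W$. We regard a property as a concept in $R^1$ whose set is $R$ if the property holds and empty otherwise.

### 2.3. Tame problems

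A set is *definable from $D$* if it is given by a formula as above in which real coefficients are allowed. A function is definable if its graph is.

Fix a continuous increasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$ and $\mu(t)\ge2t$. Let $\mu_N$ be its $N$-fold iterate. Then

$$\mu_N\circ\mu_M=\mu_{N+M},\qquad 2\mu_N\le\mu_{N+1}.$$

DEFINITION 2.2 *A problem $D$ is called tame if*

*i) every subset of $R$ definable from $D$ is a finite union of points and intervals;*

*ii) every bounded function $u:(0,\infty)\to[0,\infty)$ which is definable from $D$ and tends to zero at zero satisfies $u\le\mu_N$ for some $N$.*

*The metric space of all tame problems is denoted by $\mathcal T$.*

Condition i) is o-minimality. It suffices to check ii) near zero, because $\mu_N(t)\ge2^Nt$.

The principal case is the *power modulus* $\mu(t)=2t+\sqrt t$, for which $\mu_N(t)=O(t^{2^{-N}})$ as $t\to0$. Every problem definable in a polynomially bounded o-minimal structure is then tame. This includes all globally subanalytic data, in particular functions built from polynomials and analytic functions on compact boxes by composition, maximization and minimization. The choice $\mu(t)=2t+1/\log(1+1/t)$ admits all exponentially bounded structures, and hence unrestricted use of $\exp$ and $\log$ (see van den Dries and Miller, 1996).

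We need four standard facts about sets definable from a tame problem (van den Dries, 1998, Chapters 3, 4, 6 and 8).

**(O1)** A definable $A\subset R^m$ has an integer dimension at most $m$, which we set equal to $-1$ exactly when $A$ is empty. The dimension of a finite union is the maximum of the dimensions. If $A\ne\emptyset$, then $\dim(\operatorname{cl}A\setminus A)<\dim A=\dim\operatorname{cl}A$.

**(O2)** The domain of a definable function has a finite partition into definable sets on each of which the function is continuous.

**(O3)** A nonempty set defined with rational coefficients contains a point which is itself defined with rational coefficients.

**(O4)** Given finitely many definable subsets of $Q^m$, there is a definable homeomorphism from a compact union of open faces of a standard simplex onto $Q^m$, under which each given set corresponds to a union of open faces.

## 3. The Markowitz model with a shortfall constraint

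Let $\rho$ be the random vector of returns of $p$ assets, and let $X=\{x\ge0:\sum_i x^i\le1\}$. Fix $\alpha>0$ and $\eta\in(0,1)$. The model of Vogel (1999) has

$$f_o^1(x)=-\mathbb E(x^T\rho),\qquad f_o^2(x)=\operatorname{Var}(x^T\rho),\qquad g_o(x)=\eta-P(x^T\rho\ge\alpha).$$

The usual surrogate uses the sample mean, sample covariance and empirical measure of $n$ independent observations. In both problems we replace the constraint function $g$ by $\min\{g,\eta/2\}$, which leaves the constraint set unchanged. We call the resulting problems $D_o$ and $D_n$.

EXAMPLE 3.1 Let $\rho^1,\rho^2$ be independent with the same nondegenerate normal law, and let $P(\rho^1\ge\alpha)>\eta\ge1/2$. Averaging two unequal weights preserves the mean and feasibility and reduces the variance. So the true efficient solutions lie on the diagonal.

Almost surely, for large $n$, both unit vectors are feasible for $D_n$, and the two sample means are positive and distinct. One unit vector is then the unique maximizer of the sample mean, and is therefore efficient for $D_n$. The surrogate solution sets do not converge to the true one.

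Let $\mathcal R$ be the class of laws which are mixtures of finitely many point masses and of normal laws $N(a,\Sigma)$. The mixing measure of the normal part is arbitrary, except that it has compact support in the set of pairs $(a,\Sigma)$ with $\Sigma$ positive definite. This class is infinite-dimensional.

PROPOSITION 3.1 *If the law of $\rho$ belongs to $\mathcal R$, then $D_o$ is tame for the power modulus, and almost surely $\operatorname{dist}(D_n,D_o)\le n^{-1/3}$ for all large $n$.*

Proof. Under $N(a,\Sigma)$, the probability of $x^T\rho\ge\alpha$ is an entire function of $(x^Ta-\alpha)/\sqrt{x^T\Sigma x}$. It extends holomorphically near every $x\ne0$, with a neighbourhood and a bound that are uniform over the support of the mixing measure. So the normal part contributes a function analytic off the origin. The point masses contribute a semialgebraic function. Since $g_o(x)\to\eta$ as $x\to0$, the truncated function is constant near zero. It is therefore globally subanalytic on $X$.

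The law of the iterated logarithm for the moments and the Vapnik–Chervonenkis inequality for halfspaces give a uniform error of order $\sqrt{\log n/n}$ almost surely. ■

## 4. Piecewise stability of solution sets

THEOREM 4.1 *Let $\Phi_1,\dots,\Phi_k$ be solution concepts in $R^m$. Then $\mathcal T$ is a countable union of sets $\mathcal F$, closed in $\mathcal T$, each of which admits an integer $N$ with the following property. For all $D,D'\in\mathcal F$ there is a homeomorphism $h$ of $R^m$ such that*

$$h(\Phi_j(D'))=\Phi_j(D)\quad(j=1,\dots,k),\qquad \Delta(h)\le\mu_N(\operatorname{dist}(D,D')).$$

We first treat one universal quantifier, and then reduce all formulas to this case. This gives stability in Hausdorff distance. The homeomorphisms are obtained by applying that result to a formula which describes a triangulation.

### 4.1. One universal quantifier

Let $\pi:Q^{m+l}\to Q^m$ be the projection, where $l\ge0$. For compact sets $A,B\subset Q^{m+l}$ and $C\subset Q^m$ define

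$$Z=C\setminus\pi(A\setminus B)=\{x\in C:\ \forall y\ [(x,y)\in A\Rightarrow(x,y)\in B]\},\tag{1}$$

$$\gamma_t(x)=\max\{d(z,B):z\in A,\ |\pi z-x|\le t\}.$$

The function $\gamma=\gamma_0$ is upper semicontinuous, and $Z=\{x\in C:\gamma(x)=0\}$. Moreover, $\gamma_t(x)$ is the maximum of $\gamma$ over the closed $t$-ball about $x$ in $Q^m$.

Given $\delta>0$ and $N$, introduce the tolerances

$$a_0=\mu_N(\delta),\qquad b_i=\mu_N(a_i),\qquad a_{i+1}=\mu_N(b_i),$$

and, for $c>0$, the sets

$$L_c=\{x\in C:\ \gamma_{ca_i}(x)\le b_i/c\ \text{ for } i=0,\dots,m\}.\tag{2}$$

Primes indicate the same objects formed from sets $A',B',C'$.

LEMMA 4.1 *Let $A,B,C$ be definable from a tame problem. There is $N_0$ such that, for all $N\ge N_0$, all $\delta>0$ and all compact sets $A',B',C'$ within Hausdorff distance $\delta$ of $A,B,C$, respectively,*

$$d_H(L_1',Z)\le2a_{m+1}=2\mu_{(2m+3)N}(\delta).$$

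*The primed sets need not be definable.*

Proof. *Step 1: choice of $N_0$.* Put $F=\operatorname{cl}Z\setminus Z$ and, for $b>0$,

$$Z_b=\{x\in\operatorname{cl}Z:d(x,F)\ge b\}.$$

These compact subsets of $Z$ increase to $Z\setminus\operatorname{cl}F$ as $b\downarrow0$. Their union is dense in $Z$. Otherwise some open box $U$ would satisfy $\emptyset\ne Z\cap U\subset\operatorname{cl}(F\cap U)$. This contradicts (O1), because $F\cap U\subset\operatorname{cl}(Z\cap U)\setminus(Z\cap U)$. Since $Z$ is bounded, it follows that

$$u(b):=d_H(Z_b,Z)\to0\qquad(b\to0).$$

Next put

$$v(t):=\inf\{b>0:\ \gamma_{2t}\le b/2\text{ on }Z_b\}.$$

The condition in braces persists when $b$ increases, and it holds for all $b>1$. For fixed $b$ it holds for small $t$, because the relatively open set $\{\gamma<b/2\}$ contains the compact set $Z_b$. Hence $v(t)\to0$ as $t\to0$.

Finally, let $V_0=C$, and let $V_{i+1}$ be the closure of the set of discontinuity points of $\gamma|_{V_i}$. Partition $V_i$ as in (O2). Every discontinuity point lies in $\operatorname{cl}P\setminus P$ for some member $P$ of the partition. By (O1), $\dim V_{i+1}<\dim V_i$ unless $V_i$ is empty. Thus $V_{m+1}=\emptyset$. For $i=0,\dots,m$ put

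$$w_i(b):=\sup\{d(y,\operatorname{cl}Z\cup V_{i+1}):\ y\in V_i,\ \gamma(y)\le2b\}.$$

If $y_j\in V_i$, $y_j\to y$ and $\gamma(y_j)\to0$, then $y\in V_{i+1}$ or $y\in Z$. By compactness, $w_i(b)\to0$ as $b\to0$.

The functions $u,v,w_0,\dots,w_m$ are bounded and definable. Choose $N_0\ge2$ such that all of them are at most $\mu_{N_0-2}$. For $N\ge N_0$ they are then at most $\mu_N/4$. Also, each term of the sequence $\delta,a_0,b_0,a_1,\dots$ is at least four times its predecessor. We may assume $a_{m+1}<1$, since otherwise the assertion is trivial.

*Step 2: every point of $Z$ is within $a_{m+1}$ of $L_2$.* For $i\le m$ we have $b_i>v(a_i)$. So $\gamma_{2a_i}\le b_i/2$ on $Z_{b_i}$, and hence on its subset $Z_{b_m}$. Therefore $Z_{b_m}\subset L_2$. The claim follows from $u(b_m)\le a_{m+1}$.

*Step 3: every $x\in L_{1/2}$ is within $a_{m+1}$ of $Z$.* Start with $y_0=x\in V_0$. Suppose that $y_i\in V_i$ and $|y_i-x|\le a_i/2$. By (2), $\gamma(y_i)\le2b_i$. Since $w_i(b_i)\le a_{i+1}/4<1$, there is $y_{i+1}\in\operatorname{cl}Z\cup V_{i+1}$ with

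$$|y_{i+1}-x|\le a_i/2+a_{i+1}/4\le a_{i+1}/2.$$

We stop if $y_{i+1}\in\operatorname{cl}Z$. This must happen for some $i\le m$, because $V_{m+1}$ is empty.

*Step 4: comparison.* For $|x-x'|\le\delta$, the definitions give

$$\gamma'_t(x')\le\gamma_{t+2\delta}(x)+2\delta,\qquad \gamma_t(x)\le\gamma'_{t+2\delta}(x')+2\delta.$$

Recall that $a_i,b_i\ge4\delta$. If $x\in L_2$, a point $x'\in C'$ within $\delta$ of $x$ satisfies $\gamma'_{a_i}(x')\le b_i/2+2\delta\le b_i$, so $x'\in L_1'$. If $x'\in L_1'$, a point $x\in C$ within $\delta$ of $x'$ satisfies $\gamma_{a_i/2}(x)\le b_i+2\delta\le2b_i$, so $x\in L_{1/2}$. Together with Steps 2 and 3, this yields $d_H(L_1',Z)\le a_{m+1}+\delta$. ■

### 4.2. Arbitrary formulas

Call a family of compact sets $G(D)\subset Q^m$, $D\in\mathcal T$, *basic* if it is obtained from the sets $\operatorname{cl}\kappa D^i$ and from fixed compact semialgebraic sets by finitely many of the following operations:

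- unions, products, and permutations or projections of coordinates;
- the operation $(A,B,C)\mapsto\operatorname{cl}Z$, with $Z$ as in (1).

The sequence of operations must be the same for all $D$. Each $G(D)$ is definable from $D$.

LEMMA 4.2 *For every solution concept $\Phi$, the family $\operatorname{cl}\kappa\Phi(D)$ is basic.*

Proof. Take $l=0$ in (1). The choice $A=C$ gives $C\cap B$, and the choice $B=\emptyset$ gives $C\setminus A$. Hence intersections and closures of differences of basic families are basic.

Call a family *constructible* if it is a finite union of differences of basic families. The constructible families in $Q^m$ form a Boolean algebra, and their closures are basic. It suffices to show that $\kappa\Phi(D)$ is constructible.

This holds for polynomial inequalities, whose solution sets are mapped by $\kappa$ to fixed semialgebraic sets. It holds for $z\in D^i$, because $\kappa D^i$ is the intersection of its closure with the open cube. Unused variables are added by products, and repeated variables are handled by equations and quantifiers. Connectives correspond to Boolean operations within the open cube. So it remains to prove that $Y=\pi(A\setminus B)\subset Q^m$ is constructible whenever $A,B$ are basic.

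Set $C_0=Q^m$ and $C_{j+1}=\operatorname{cl}Y_{j+1}$, where

$$Y_{j+1}=\begin{cases}C_j\cap Y,& j\text{ even},\\ C_j\setminus Y,& j\text{ odd}.\end{cases}$$

All $C_j$ are basic. For odd $j$ the step is operation (1). For even $j$, compactness gives

$$C_{j+1}=\pi\Big(\operatorname{cl}\big[(A\cap(C_j\times Q^l))\setminus B\big]\Big).$$

For $j\ge1$, one of $Y_j,Y_{j+1}$ lies inside $Y$ and the other outside. Hence $Y_{j+1}\subset\operatorname{cl}Y_j\setminus Y_j$. By (O1), $C_{m+2}=\emptyset$ for every tame $D$.

A point of $C_j\setminus C_{j+1}$ belongs to $Y$ if and only if $j$ is odd. Consequently

$$Y=\bigcup_{j\le m+1,\ j\text{ odd}}(C_j\setminus C_{j+1}),$$

and this representation is the same for all $D$. ■

LEMMA 4.3 *For every basic family $G$ there are closed sets $\mathcal G_N$, $N=1,2,\dots$, which cover $\mathcal T$ and satisfy*

$$d_H(G(D),G(D'))\le\mu_N(\operatorname{dist}(D,D'))\tag{3}$$

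*for all $D,D'\in\mathcal G_N$.*

Proof. We first find an integer-valued function $\nu$ on $\mathcal T$ such that (3) holds whenever $\nu(D),\nu(D')\le N$. We use induction on the construction of $G$. For the initial families take $\nu=1$. For unions, products, permutations and projections take the maximum of the functions belonging to the arguments.

For operation (1), let $\nu_1(D)$ be the maximum of the numbers belonging to $A,B,C$ and of the number $N_0$ which Lemma 4.1 provides for $D$. Let $D\ne D'$, and put

$$N=\max\{\nu_1(D),\nu_1(D')\},\qquad \delta=\mu_N(\operatorname{dist}(D,D')).$$

Apply Lemma 4.1 to the sets of $D$, with those of $D'$ as approximations. Apply it again to the sets of $D'$, regarded as approximations of themselves. Both applications involve the same set $L_1'$, so

$$d_H(Z,Z')\le4a_{m+1}\le\mu_{(2m+4)N+2}(\operatorname{dist}(D,D')).$$

Thus $\nu=(2m+4)\nu_1+2$ works.

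Now let $\mathcal G_N$ be the closure of $\{\nu\le N\}$ in $\mathcal T$. Suppose that $D_j\to D\in\mathcal T$ and $\nu(D_j)\le N$. Inequality (3), with the index $\max\{N,\nu(D)\}$, shows that $G(D_j)\to G(D)$. Hence (3) with the index $N$ extends to $\mathcal G_N$. ■

For an elementary property, $G$ takes only the values $\emptyset$ and $Q$, and it is continuous on each $\mathcal G_N$. This gives the following corollary.

COROLLARY 4.1 *The tame problems with a given elementary property form a countable union of closed subsets of $\mathcal T$.*

### 4.3. Construction of the homeomorphisms

Proof of Theorem 4.1. Add the concept $\Phi_0=R^m$ to the list. A *pattern* consists of a compact union $K$ of open faces of the standard simplex in some $R^q$, unions $K_0,\dots,K_k\subset K$ of open faces, and a concept $\Psi$ in $R^{q+m}$. There are countably many patterns.

We say that $D$ *fits* the pattern if $\Psi(D)$ is the graph of a homeomorphism $\tau_D:K\to Q^m$ with

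$$\tau_D(K_j)=\kappa\Phi_j(D),\qquad j=0,\dots,k.$$

For a fixed pattern this is an elementary property of $D$.

Every tame $D$ fits some pattern. Indeed, (O4) provides $K,K_0,\dots,K_k$ and a suitable homeomorphism, defined by a formula with a vector $c$ of real coefficients. Regard $c$ as a variable. The set of those $c$ for which the formula defines such a homeomorphism is nonempty and is defined with rational coefficients. By (O3) it contains a point defined with rational coefficients. Substituting the definition of this point gives $\Psi$.

Fix a pattern. Apply Corollary 4.1 to the property of fitting it, and Lemmas 4.2 and 4.3 to $\Psi$. The graphs $\Psi(D)$ lie in $Q^{q+m}$, where $|z-z'|\le4|\kappa z-\kappa z'|$. So the fitting problems form a countable union of closed sets $\mathcal G$ with the following property: for some $N$ and all $D,D'\in\mathcal G$, every point of the graph of $\tau_D$ is within

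$$e=\mu_N(\operatorname{dist}(D,D'))$$

of the graph of $\tau_{D'}$.

For each integer $M\ge1$, let $\mathcal F_M$ consist of those $D\in\mathcal G$ for which

$$|\tau_D(y)-\tau_D(y')|\le\mu_M(|y-y'|)\qquad\text{for all }y,y'\in K.$$

This inequality is preserved under Hausdorff convergence of graphs, so $\mathcal F_M$ is closed. The modulus of continuity of $\tau_D$ is bounded and definable, and it tends to zero at zero. Hence the $\mathcal F_M$ cover $\mathcal G$.

Let $D,D'\in\mathcal F_M$ and $y\in K$. Choose $y'\in K$ with $|y-y'|\le e$ and $|\tau_D(y)-\tau_{D'}(y')|\le e$. Then

$$|\tau_D(y)-\tau_{D'}(y)|\le e+\mu_M(e)\le\mu_{M+N+1}(\operatorname{dist}(D,D')).\tag{4}$$

Both triangulations map $K_0$ onto the open cube. Therefore

$$h=\kappa^{-1}\circ\tau_D\circ\tau_{D'}^{-1}\circ\kappa$$

is a homeomorphism of $R^m$. It maps each $\Phi_j(D')$ onto $\Phi_j(D)$, and (4) bounds $\Delta(h)$. The sets $\mathcal F_M$, taken over all patterns, all $\mathcal G$ and all $M$, form the required cover. ■

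## 5. Convergence of random approximations

### 5.1. The repaired problem

Let $D_n$ be random problems, that is, measurable maps from a probability space into the metric space of all problems. They need not be tame.

THEOREM 5.1 *Let $\mathcal M$ be any nonempty class of tame problems, and let $\epsilon_n>0$ tend to zero. There are Borel maps $R_n$ from the space of all problems into a countable subset of $\mathcal M$ with the following property.*

*For every $D_o\in\mathcal M$ and every finite list of solution concepts $\Phi_1,\dots,\Phi_k$ in some $R^m$, there are nonrandom integers $N$ and $n_0$ such that, for $n\ge n_0$ and on the event*

$$\Omega_n=\{\operatorname{dist}(D_n,D_o)\le\epsilon_n\},$$

*the repaired problem $\tilde D_n=R_n(D_n)$ satisfies:*

*i) $\operatorname{dist}(\tilde D_n,D_o)\le3\epsilon_n$;*

*ii) there is a homeomorphism $h_n$ of $R^m$ with*

$$h_n(\Phi_j(\tilde D_n))=\Phi_j(D_o)\quad(j=1,\dots,k),\qquad\Delta(h_n)\le\mu_N(\epsilon_n).$$

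The maps $R_n$ depend neither on $D_o$ nor on the concepts, and $\mathcal M=\mathcal T$ is allowed. If almost surely $\Omega_n$ occurs for all large $n$, then so do i) and ii). If only $P(\Omega_n)\to1$, they hold with probability tending to one. For the power modulus the bound is $O(\epsilon_n^\theta)$ with $\theta=2^{-N}$. Applied to an elementary property, ii) says that $\tilde D_n$ has the property if and only if $D_o$ has it.

Proof. There are countably many finite lists of concepts. Enumerate as $\mathcal F_1,\mathcal F_2,\dots$ all nonempty closed sets which Theorem 4.1 provides for these lists. By separability, there is a sequence in $\mathcal M$ which contains a dense subset of $\mathcal M\cap\bigcap_{j\in J}\mathcal F_j$ for every finite index set $J$, including the empty one. Fix such a sequence.

Given $D_n$, put $\mathcal U_0=\{D\in\mathcal M:\operatorname{dist}(D,D_n)<2\epsilon_n\}$ and

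$$\mathcal U_j=\begin{cases}\mathcal U_{j-1}\cap\mathcal F_j&\text{if this set is nonempty},\\ \mathcal U_{j-1}&\text{otherwise}.\end{cases}$$

Let $R_n(D_n)$ be the first member of the fixed sequence that lies in $\mathcal U_n$. Such a member exists if $\mathcal U_0\ne\emptyset$. Otherwise take the first member of the sequence. Each nonemptiness or membership condition used here is an open condition on $D_n$, once the earlier outcomes are fixed. So $R_n$ is Borel.

Given $D_o$ and the list, choose a set $\mathcal F_i$ which belongs to this list and contains $D_o$. The sets $\mathcal F_j$ are closed. Hence there is $n_0\ge i$ such that, for $n\ge n_0$, the $3\epsilon_n$-ball about $D_o$ misses every $\mathcal F_j$ with $j\le i$ and $D_o\notin\mathcal F_j$.

On $\Omega_n$, the set $\mathcal U_0$ contains $D_o$ and lies in this ball. By induction, $D_o\in\mathcal U_j$ for all $j\le i$: a set $\mathcal F_j$ containing $D_o$ is accepted, and any other is rejected. In particular,

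$$\tilde D_n\in\mathcal U_n\subset\mathcal U_i\subset\mathcal F_i.$$

This proves i). Theorem 4.1 and the inequality $\mu_N(3\epsilon_n)\le\mu_{N+2}(\epsilon_n)$ give ii). ■

We return to portfolio optimization. Let $\mathcal M$ consist of the Markowitz problems with return laws in $\mathcal R$, and let $\epsilon_n=n^{-1/3}$. Assign a generating law to each of the countably many values of $R_n$. Proposition 3.1 then yields the following result.

COROLLARY 5.1 *For fixed $\alpha$ and $\eta$ there is an estimator $\tilde P_n$ of the return law, with values in $\mathcal R$, such that the following holds for every true law in $\mathcal R$, with some $\theta>0$ depending on that law. Almost surely, for all large $n$, the sets $\Gamma,S,S^W$ of the Markowitz problem for $\tilde P_n$ are carried onto the true ones by one homeomorphism $h_n$ of $R^p$ with $\Delta(h_n)\le n^{-\theta}$. The same holds for $E,W$ in $R^2$.*

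Here expected returns may coincide, the covariance matrix may be singular, and the constraint set may be nonconvex or have no interior.

### 5.2. When no repair is needed

Let $X$ be a compact box and $\Xi$ a compact metric space. Suppose that each objective and constraint function has the form $\int F(x,\xi)\,\lambda(d\xi)$. Assume that each integrand $F$ is continuous on $U\times\Xi$ for a complex neighbourhood $U$ of $X$, holomorphic in $x$, and real for real $x$. Denote the problem by $D(\lambda)$, and let $\lambda_n$ be the empirical measure of $n$ independent observations with law $\lambda$.

Every $D(\lambda)$ has analytic data, so it is tame for the power modulus. The integrands are uniformly bounded and Lipschitz on $X$. Hoeffding's inequality on a grid of mesh $1/n$ gives

$$\operatorname{dist}(D(\lambda_n),D(\lambda))=O\big(\sqrt{\log n/n}\big)\quad\text{almost surely}.\tag{5}$$

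Thus Theorem 5.1 applies for every law $\lambda$. For generic laws the ordinary sample average approximation already suffices.

THEOREM 5.2 *In this setting, for every finite list of concepts in $R^m$ there is a weakly open and dense set of laws $\lambda$ with the following property. For some $\theta>0$, almost surely and for all large $n$, a homeomorphism $h_n$ with $\Delta(h_n)\le n^{-\theta}$ carries each $\Phi_j(D(\lambda_n))$ onto $\Phi_j(D(\lambda))$. A residual set of laws has this property for all lists.*

Proof. The laws on $\Xi$ form a compact metrizable space, on which $\lambda\mapsto D(\lambda)$ is continuous. The preimages of the sets in Theorem 4.1 form a countable closed cover. By Baire's theorem, the union of their interiors is open and dense. If $\lambda$ lies in one of these interiors, then almost surely so does $\lambda_n$ for all large $n$. Theorem 4.1 and (5) give the assertion. Finally, intersect over the countably many lists. ■

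### 5.3. A finite procedure for one concept

The repair selects from an infinite class of problems. If only Hausdorff convergence for one concept is required, Section 4 gives an explicit method.

PROPOSITION 5.1 *For every concept $\Phi$ there is a procedure with the following properties. Its input consists of $\epsilon>0$ and finite sets within Hausdorff distance $\epsilon$ of the $\kappa D^i$. It uses a fixed number of unions, products, coordinate operations and tests (2). For every tame $D$, its output converges to $\kappa\Phi(D)$ in $d_H$ as $\epsilon\to0$, uniformly over the admissible inputs.*

Proof. Follow the sequence of operations from Lemma 4.2, replacing the fixed semialgebraic sets by finite $\epsilon$-nets. Carry along an error bound $\delta$, initially equal to $\epsilon$. Only operation (1) can increase it.

Replace that operation by the formation of $L_1'$. Here choose $N=N(\delta)\to\infty$ so slowly that $\mu_{(2m+3)N}(\delta)\to0$ as $\delta\to0$. By Lemma 4.1, the new bound $2\mu_{(2m+3)N}(\delta)$ is valid for all sufficiently small $\delta$. Induction over the operations finishes the proof. ■

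## 6. The role of the assumptions

Some knowledge of the error is indispensable. For the objectives $(x,-cx)$ on $[0,1]$ we have $S=[0,1]$ if $c>0$, and $S=\{0\}$ if $c=0$. Suppose that a rule based on $c_1,\dots,c_n$ recovered $S$ whenever $c_n\to c$. Keep $c_n=1/k$ until its output is within $1/4$ of $[0,1]$, and then pass to $1/(k+1)$. The resulting sequence tends to zero, and the rule fails on it. The same example shows that $N$ and $n_0$ in Theorem 5.1 cannot both be uniform in $D_o$.

Tameness cannot be replaced by smoothness and convexity. On the Denjoy–Carleman scale the boundary can be located exactly.

Let $1\le M_0\le M_1\le\dots$ be strongly log-convex, which means that $(M_k/k!)$ is log-convex. A *sampling problem of class $M$* is a program on $[0,1]^p$ whose functions are expectations of observed i.i.d. random smooth functions $F$ with

$$|\partial^\beta F|\le c^{|\beta|+1}M_{|\beta|}\qquad\text{for all multi-indices }\beta,$$

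where $|\beta|$ is the order of the derivative. These bounds are to hold on a neighbourhood of the cube. The constant $c$ and the neighbourhood are nonrandom, but may be unknown.

THEOREM 6.1 *i) If $\sum_k M_k/M_{k+1}=\infty$, then the almost sure conclusion of Theorem 5.1 holds for the sampling problems of class $M$, with the power modulus, the sample averages as $D_n$, and $\epsilon_n=n^{-1/3}$.*

*ii) If $\sum_k M_k/M_{k+1}<\infty$, then no estimator of $S$ is Hausdorff consistent in probability for all sampling problems of class $M$. This is true already for two convex objectives on the unit square without further constraints.*

Proof. i) The expectations satisfy the same derivative bounds. By Rolin et al. (2003), the functions of such a quasianalytic class generate a polynomially bounded o-minimal structure. So the problems are tame. The error bound follows as in (5).

ii) By Hörmander (1990, Theorem 1.3.5), there is a nonzero, nonnegative, compactly supported smooth function on $R$ which satisfies such derivative bounds. Translate it so that its support begins at zero, and integrate twice from zero. We obtain a convex function $\chi$ which vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$.

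Let $\xi$ have an unknown law $\lambda$ on $\{1,1/2,1/3,\dots\}$, and put

$$f^1(u,v)=\mathbb E\,\chi\big(v-\xi(1-u)\big),\qquad f^2(u,v)=-v,\qquad(u,v)\in[0,1]^2.$$

This is a convex sampling problem of class $M$.

If $\lambda$ has infinite support, then $f^1$ vanishes exactly where $v=0$. Hence $(1,0)\in S$.

If $\lambda$ has finite support with least point $a$, then no point with $u>0$ is efficient. Indeed, if $f^1(u,v)>0$, the point is dominated by $(0,v)$. If $f^1(u,v)=0$, then $v\le a(1-u)<a$, and the point is dominated by $(0,a)$. Hence $d((1,0),S)=1$.

Suppose that $\hat S_n$ is consistent. The functions

$$\lambda\mapsto P_\lambda\{d((1,0),\hat S_n)<1/2\}$$

are continuous on the complete metric space of laws with the total variation distance. They converge pointwise to the indicator of the laws with infinite support. This indicator is nowhere continuous, because both kinds of laws are dense. But by Baire's theorem, a pointwise limit of continuous real functions on a complete metric space has a point of continuity. ■

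## 7. Conclusions

For tame problems with a known error bound tending to zero, the failure of an estimated problem to approximate the true solutions can always be removed by a small change of that problem. One change serves all elementary solution concepts. It eventually reproduces each solution set up to a small homeomorphism, at a power rate in the globally subanalytic case. For the Markowitz model with returns in $\mathcal R$, this removes the need for distinct expected returns, a regular covariance matrix and a Slater point.

The conclusions are asymptotic, with constants that depend on the true problem, and they fail in every non-quasianalytic class considered in Section 6. It remains open for which model classes the repair can be computed efficiently, and what the best exponents are for particular concepts.

## References

BONNEL, H. and COLLONGE, J. (2014) Stochastic optimization over a Pareto set associated with a stochastic multi-objective optimization problem. *J. Optim. Theory Appl.*, **162**, 405-427.

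COHEN-STEINER, D., EDELSBRUNNER, H. and HARER, J. (2007) Stability of persistence diagrams. *Discrete Comput. Geom.*, **37**, 103-120.

COVER, T.M. (1973) On determining the irrationality of the mean of a random variable. *Ann. Statist.*, **1**, 862-871.

DEMBO, A. and PERES, Y. (1994) A topological criterion for hypothesis testing. *Ann. Statist.*, **22**, 106-117.

VAN DEN DRIES, L. (1998) *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge.

VAN DEN DRIES, L. and MILLER, C. (1996) Geometric categories and o-minimal structures. *Duke Math. J.*, **84**, 497-540.

GABRIELOV, A. and VOROBJOV, N. (2009) Approximation of definable sets by compact families, and upper bounds on homotopy and homology. *J. London Math. Soc.*, **80**, 35-54.

HARDT, R.M. (1980) Semi-algebraic local-triviality in semi-algebraic mappings. *Amer. J. Math.*, **102**, 291-302.

HÖRMANDER, L. (1990) *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer-Verlag, Berlin.

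KECHRIS, A.S. (1995) *Classical Descriptive Set Theory.* Springer-Verlag, New York.

MOLODTSOV, D. (1978) Regularization of a set of Pareto points. *USSR Comput. Math. Math. Phys.*, **18**, 3, 68-74.

NEFEDOV, V.N. (1984) Approximation of a Pareto set. *USSR Comput. Math. Math. Phys.*, **24**, 4, 19-28.

NEFEDOV, V.N. (1986) Approximation of a set of Pareto-optimal solutions. *USSR Comput. Math. Math. Phys.*, **26**, 1, 99-107.

NGUYEN, H.D., WESTERHOUT, J. and GUO, X. (2026) On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

ROLIN, J.-P., SPEISSEGGER, P. and WILKIE, A.J. (2003) Quasianalytic Denjoy-Carleman classes and o-minimality. *J. Amer. Math. Soc.*, **16**, 751-777.

TIAN, L. and ROYSET, J.O. (2025) Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications. arXiv:2507.15801.

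TIAN, L. and ROYSET, J.O. (2026) Lipschitzian SLLNs for random functions. arXiv:2607.20411.

VOGEL, S. (1999) Random approximations in multiobjective programming – with an application to portfolio optimization with shortfall constraints. *Control and Cybernetics*, **28**, 4.
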